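# Immigrated Urn Models – Sharp Limits of Efficiency for Subcritical Plug-in Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An immigrated urn (IMU) can target any smooth positive allocation with twice the Cramér–Rao covariance. We determine how far this factor can be reduced for responses from regular exponential families. The urns considered are subcritical and remove balls only of the type drawn. Their immigration rates and adding rules depend on the past only through the current estimates, and are Lipschitz near the true parameter. Within this class we characterize all attainable covariance matrices and give a necessary and sufficient condition for attaining the Cramér–Rao bound. With two treatments the bound can always be attained. With three or more, the factor 2 cannot be lowered uniformly over targets in the matrix order. Under chi-square loss, the best factor that holds for all targets with $K$ treatments is exactly $2-1/(K-1)$, provided that some treatment has a parameter of dimension at least $K-2$. Without this proviso it lies between $2-1/\lceil K/2\rceil$ and $2-1/(K-1)$. In particular, it is always $3/2$ for three treatments.

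## 1. Introduction

1.1. *Urn models and their variability.* A response-adaptive design steers the allocation proportions of a clinical trial towards a target $v(\theta)$ that depends on unknown parameters. For a given target, more variable proportions lead to less powerful tests (Hu and Rosenberger, 2003). Hu, Rosenberger and Zhang (2006) obtained a Cramér–Rao bound $\Sigma_*$ for the asymptotic covariance of the proportions. A design that attains it is called *efficient*.

The drop-the-loser rule of Ivanova (2003) is an efficient urn design for one particular target. It was extended by Zhang et al. (2007), and then by Zhang, Hu, Cheung and Chan (2011), referred to below as ZHCC, who introduced the IMU models. In the subcritical case a treatment draw reduces the number of balls on average, and ZHCC obtained two contrasting results for it. If the immigration rates are constant and the adding rule is linear in an efficient statistic, the design is efficient (their Theorem 2.3). Only special targets arise in this way. If the adding rule is zero and the immigration rates are the estimated target, any smooth positive target is reached, with covariance $2\Sigma_*$ (their Corollary 2.1). Their designs for the Neyman allocation and for the allocation of Rosenberger et al. (2001) are of the second kind.

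Efficient designs for general targets have been obtained from biased coins that compare the current allocation with the estimated target. Hu, Zhang and He (2009) treated two treatments. Several treatments are covered by Alkhnefr, Hu and Zhai (2025), Yagouti, Degenne and Kaufmann (2026) and Zhang (2026). These results show that the factor 2 is not forced by a lack of information. They do not show whether it is forced by the IMU mechanism, in which immigration and adding rule can share the work in many ways.

1.2. *Objectives and organization of the paper.* We optimize over the immigration rates and the adding rule together. Both may depend on the current estimates. Estimate-dependent adding rules were used without immigration by Bai, Hu and Shen (2002) and Zhang, Hu and Cheung (2006). They are allowed in the framework of ZHCC, but not in its limit theorems.

For exponential-family responses and subcritical designs satisfying Assumptions 2.1 and 2.2 below, the contributions are these.

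(a) The asymptotic covariance is $\Sigma_*$ plus a squared approximation error, and a duality criterion describes all errors that can occur. Every two-treatment target, and every target with $v_k\propto f_k(\theta_k)$, has an efficient IMU design.

(b) For every $K\ge3$, the factor 2 is the best constant in the matrix order that holds for all targets. This is so even for binary responses.

(c) Under chi-square loss the factor can always be reduced to $2-1/(K-1)$. This constant is sharp when $K\le3$, and whenever some treatment has at least $K-2$ parameters.

Section 2 contains the model and the theorems, Section 3 gives examples, and Section 4 discusses the scope of the results. The longer proofs are in the appendix.

## 2. The immigrated urn model

2.1. *The basic framework.* There are $K\ge2$ treatments. Vectors are rows, $e_k$ is the $k$-th unit vector, $\mathbf 1=(1,\ldots,1)$, and $\mathcal T=\{y\in\mathbb R^K:y\mathbf 1'=0\}$.

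Let $\xi_{i,k}\in\mathbb R^{d_k}$ be the $i$-th response observed on treatment $k$. The responses are independent, and those on treatment $k$ are copies of a variable $\xi_k$. Its law belongs to a regular, minimal, natural exponential family and is indexed by its mean $\theta_k\in\Theta_k$. Binary responses have $d_k=1$. A normal response $x$ with unknown mean and variance is recorded as $(x,x^2)$, so that $d_k=2$.

We use the following standard facts (Brown, 1986, Chapters 2 and 3). The set $\Theta_k$ is the interior of the convex hull of the support. The variable $\xi_k$ has an exponential moment, and $V_k=\mathsf{Var}\,\xi_k$ is nonsingular and analytic in $\theta_k$. The likelihood ratio is a smooth $L^2(\mathsf P_\theta)$-valued function of $t_k$ near $\theta_k$, with

$$
\frac{d\mathsf P_{t_k}}{d\mathsf P_{\theta_k}}=1+(t_k-\theta_k)V_k^{-1}(\xi_k-\theta_k)'+O(\|t_k-\theta_k\|^2)\quad\text{in }L^2. \tag{2.1}
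$$

Write $\theta=(\theta_1,\ldots,\theta_K)\in\Theta=\prod_k\Theta_k$, and let $N_n=(N_{n,1},\ldots,N_{n,K})$ count the first $n$ assignments. With fixed $c_0>0$ and $\theta_k^0\in\Theta_k$, the estimates are

$$
\hat\theta_{n,k}=\frac{c_0\theta_k^0+\sum_{i\le N_{n,k}}\xi_{i,k}}{c_0+N_{n,k}}\in\Theta_k .
$$

A design consists of immigration rates $a(t)=(a_1(t),\ldots,a_K(t))$ and adding rules $D_k(x,t)=(D_{k1}(x,t),\ldots,D_{kK}(x,t))$, where $t\in\Theta$. The urn holds a fixed number $Z_{0,0}>0$ of immigration balls. After $m$ subjects, the numbers of treatment balls form a real vector $Z_m=(Z_{m,1},\ldots,Z_{m,K})$, with $Z_0\ge0$.

For subject $m$, balls are drawn with probabilities proportional to the positive parts of their numbers. An immigration ball is returned, $a(\hat\theta_{m-1})$ is added, and the draw is repeated. When a ball of type $k$ appears, it is removed and treatment $k$ is given. If the response is $x$, then $D_k(x,\hat\theta_{m-1})$ is added.

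2.2. *Notation and assumptions.* A *target* is a twice continuously differentiable map $v(\cdot)$ from $\Theta$ to the probability vectors with positive entries. Let $H(t)$ be the matrix with rows $\mathsf E_tD_k(\xi_k,t)$. Expectations without a subscript, and functions with the parameter omitted, are taken at the true value $\theta$.

**Assumption 2.1.** The functions $a$ and $D_k$ are measurable, $H(t)$ exists, and $D_{kj}\ge0$ for $j\ne k$. On each compact subset of $\Theta$ there is a constant $C$ such that
$$
C^{-1}\le a_k(t)\le C,\qquad D_{kk}(x,t)\ge-C,\qquad H(t)\mathbf 1'\le(1-C^{-1})\mathbf 1'.
$$
For every $t$, the vector $v(t)(I-H(t))$ is a positive multiple of $a(t)$.

**Assumption 2.2.** For $t$ in any compact set, $\|D_k(x,t)\|$ is bounded by a function of $x$ in $L^2(\mathsf P_\theta)$. In a neighborhood of $\theta$, the function $a$ is Lipschitz, and $D_k(x,\cdot)$ is Lipschitz with a constant that belongs to $L^2(\mathsf P_\theta)$ as a function of $x$.

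The sign conditions and subcriticality are those of ZHCC. The last condition of Assumption 2.1 says that the design aims at $v(\cdot)$. A design satisfying both assumptions is called *regular at* $\theta$.

Define
$$
A(t)=(I-H(t))^{-1}(I-\mathbf 1'v(t)),\qquad Y_k(x,t)=\big(D_k(x,t)-e_kH(t)\big)A(t).
$$
The vector $Y_k=Y_k(\xi_k,\theta)$ is the eventual effect on the allocation of the random part of one addition. We call $Y=(Y_1,\ldots,Y_K)$ the *feedback* of the design. Each $Y_k$ is centered, square integrable and $\mathcal T$-valued.

Let $\dot v_k$ be the $d_k\times K$ matrix $\partial v/\partial\theta_k$, and put
$$
\psi_k=\frac{(\xi_k-\theta_k)\dot v_k}{v_k},\qquad
\Sigma_*=\sum_kv_k\mathsf E[\psi_k'\psi_k]=\sum_k\frac{\dot v_k'V_k\dot v_k}{v_k}.
$$
The Fisher information for $\theta_k$ is $V_k^{-1}$, so $\Sigma_*$ is the bound of Hu, Rosenberger and Zhang (2006).

2.3. *Main asymptotic results.* The first theorem turns the choice of a design into the problem of approximating $\psi=(\psi_1,\ldots,\psi_K)$ by $Y$.

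**Theorem 2.1.** *For a design regular at $\theta$, we have $N_n/n\to v$ a.s. and $\sqrt n(N_n/n-v)\to N(0,\Sigma)$ in distribution, where*
$$
\Sigma=\Sigma_*+\sum_kv_k\,\mathsf E\big[(\psi_k-Y_k)'(\psi_k-Y_k)\big]. \tag{2.2}
$$

Thus a design is efficient exactly when $Y=\psi$. The design $D_k=0$, $a=v(\cdot)$ has $Y=0$ and $\Sigma=2\Sigma_*$.

**Remark 2.1.** If $D_k$ does not depend on $t$, then (2.2) is a rearrangement of Corollary 2.1 of ZHCC. Their formula involves the design only near $\theta$, and a design can be reset to $D_k=0$, $a=v(\cdot)$ away from $\theta$. Hence the lower bounds below also apply to their designs when subcriticality and the target are imposed only near $\theta$. The adding rule may also use an independent random number. The proofs are unchanged if that number is adjoined to the argument $x$.

We next determine which feedbacks occur. Let $Y_k$ be any centered, square-integrable, $\mathcal T$-valued function of $\xi_k$, for $k=1,\ldots,K$. We say that $Y$ *splits* if there are functions $w_{kj}(\xi_k)\ge0$, with $\sum_jw_{kj}=1$ and $w_{kk}=0$, such that
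$$
\sum_kv_k\,\mathsf E\big[w_{kj}\,(e_k-v-Y_k)\big]=0,\qquad j=1,\ldots,K. \tag{2.3}
$$
The whole trial satisfies the balance equation $\sum_kv_k\mathsf E(e_k-v-Y_k)=0$. Splitting means that its subjects can be sorted into $K$ groups, some possibly empty, so that each group satisfies this equation and group $j$ has nobody on treatment $j$. For responses with finitely many values, (2.3) is a linear feasibility problem.

**Theorem 2.2.** *Fix a target.*

(i) *A family $Y$ as above is the feedback of a design regular at $\theta$ if and only if it does not split. In particular, some design is regular and efficient at $\theta$ if and only if $\psi$ does not split at $\theta$.*

(ii) *Let $Y_k(x,t)=(x-t_k)J_k(t)$, where $J_k$ is locally Lipschitz and $J_k\mathbf 1'=0$. If this family splits at no point of $\Theta$, then one design is regular at every point and has this feedback there.*

**Corollary 2.1.** *Let $\eta_k$ be centered, square-integrable, real functions of $\xi_k$. Neither of the following families splits:*
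$$
Y_k=\eta_k(e_k-v);\qquad\qquad Y_k=\eta_k(e_i-v)\quad\text{with }i\text{ fixed}.
$$
*Consequently, one design is regular and efficient throughout $\Theta$ if $K=2$, or if $v_k(\theta)\propto f_k(\theta_k)$ for positive $C^2$ functions $f_k$.*

**Proof.** A vector $y$ satisfies $\sum_ky_k(e_k-v)=0$ only if it is a multiple of $v$.

For the first family, (2.3) therefore makes $\big(v_k\mathsf E[w_{kj}(1-\eta_k)]\big)_k$ a multiple of $v$. Its $j$-th entry is zero, so it vanishes. This is impossible, since the sum of these vectors over $j$ is $v$.

For the second family, put $m_j=(v_k\mathsf Ew_{kj})_k$ and $\alpha_j=\sum_kv_k\mathsf E[w_{kj}\eta_k]$. By (2.3), $m_j-\alpha_je_i$ is a multiple of $v$. For $j\ne i$ its $j$-th entry is zero, so $m_j=\alpha_je_i$. Hence $w_{ki}=1$ a.s. for all $k\ne i$. Then $\alpha_i=0$ and $m_i=v-v_ie_i$, which is not a multiple of $v$.

If $K=2$, then $\mathcal T$ is a line and $\psi$ has the second form. If $v_k\propto f_k(\theta_k)$, then $\psi$ has the first form, with $\eta_k=(\xi_k-\theta_k)(\nabla\log f_k)'$. Apply Theorem 2.2(ii). $\Box$

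With a third treatment the situation changes.

**Theorem 2.3.** *Let $K\ge3$. Fix any response families, any $\theta$, any positive probability vector $v^0$, and $\epsilon>0$. There is a real analytic target with $v(\theta)=v^0$ and $\operatorname{rank}\Sigma_*=K-1$ for which the following holds. For every design regular at $\theta$, some vector $c$ satisfies*
$$
c\,\Sigma\,c'>(2-\epsilon)\,c\,\Sigma_*c' .
$$

The vector $c$ depends on the design, so a gain on average over directions remains possible. To measure it, let
$$
\|y\|_v^2=\sum_j\frac{y_j^2}{v_j},\qquad R=\sum_j\frac{\Sigma_{jj}}{v_j},\qquad R_*=\sum_j\frac{(\Sigma_*)_{jj}}{v_j}.
$$
Here $R$ is the mean of the limit law of the chi-square distance $\sum_j(N_{n,j}-nv_j)^2/(nv_j)$. For given response families, define
$$
\mathcal C(\theta)=\sup_{\text{targets with }R_*>0}\ \ \inf_{\text{designs regular at }\theta}\ \frac{R}{R_*}.
$$

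**Theorem 2.4.**

(i) *For every target there are $K$ designs, each regular throughout $\Theta$, such that at every $\theta$ at least one of them has*
$$
R\le\Big(2-\frac1{K-1}\Big)R_*. \tag{2.4}
$$
*There is also a single design that is regular and satisfies (2.4) on an open dense set. This set has full Lebesgue measure if the target is real analytic.*

(ii) *Let $1\le s\le K-2$. If the dimensions $d_k$ of some $s$ treatments add up to at least $K-s-1$, then $\mathcal C(\theta)\ge2-1/(K-s)$ for every $\theta$.*

(iii) *If some $d_k\ge K-1$, then $\mathcal C(\theta)=2-1/(K-1)$, even when the supremum is restricted to targets with a prescribed value $v(\theta)$, such as the balanced allocation.*

**Corollary 2.2.** *For all response families of Section 2.1 and all $\theta$,*
$$
2-\frac1{\lceil K/2\rceil}\le\mathcal C(\theta)\le2-\frac1{K-1}.
$$
*The upper bound is an equality if $\max_kd_k\ge K-2$. In particular, $\mathcal C(\theta)=1$ for $K=2$ and $\mathcal C(\theta)=3/2$ for $K=3$.*

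**Proof.** The upper bound is Theorem 2.4(i). For $K=2$ the lower bound follows from (2.2). For $K\ge3$, apply Theorem 2.4(ii) with $s=\lfloor K/2\rfloor$, and with $s=1$ when $\max_kd_k\ge K-2$. $\Box$

## 3. Examples and Applications

*Example 1: Neyman allocation with normal responses.* Let $v_k\propto\sigma_k$, with any number of treatments. Take $a_k=\hat\sigma_k$. After an observation $x$ on treatment $k$, add
$$
D_{kk}=\frac{(x-\hat\mu_k)^2-\hat\sigma_k^2}{2\hat\sigma_k^2}\ \ge-\frac12
$$
balls of type $k$ and no others. Then $H(t)=0$ and $Y_k=D_{kk}(e_k-v)=\psi_k$, so the design is efficient at every parameter value. For $K=2$, the asymptotic variance of $N_{n,1}/\sqrt n$ is
$$
\frac{\sigma_1\sigma_2}{2(\sigma_1+\sigma_2)^2},
$$
half that of Design (1.C) of ZHCC.

*Example 2: Two treatments with binary responses.* Let $p_k=1-q_k$ be the success probabilities. For the target $v_k\propto\sqrt{p_k}$ of Rosenberger et al. (2001), take $a_k=\sqrt{\hat p_k}$ and the diagonal rule $D_{kk}=(x-\hat p_k)/(2\hat p_k)$. Again $Y=\psi$. The variance is
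$$
\frac1{4(\sqrt{p_1}+\sqrt{p_2})^3}\Big(\frac{p_2q_1}{\sqrt{p_1}}+\frac{p_1q_2}{\sqrt{p_2}}\Big),
$$
half that in Remark 3.1 of ZHCC.

*Example 3: A control with a fixed share.* Let $K=3$ and let the responses be binary. The control, treatment 1, receives a constant share $v_1$. The rest is divided as
$$
v_2=(1-v_1)\pi,\qquad v_3=(1-v_1)(1-\pi),\qquad \pi=\pi(p_1,p_2,p_3).
$$
A regular efficient design exists at a given parameter if and only if
$$
-\max\Big\{\frac{1-\pi}{p_1},\frac{\pi}{q_1}\Big\}<\frac{\partial\pi}{\partial p_1}<\max\Big\{\frac{\pi}{p_1},\frac{1-\pi}{q_1}\Big\}. \tag{3.1}
$$

To see this, note that every $\psi_k$ has first coordinate zero. By (2.3), each nonempty group must contain controls in proportion $v_1$. So group 1 is empty and $w_{23}=w_{32}=1$. With $w=w_{13}$, the equations for group 3 become
$$
\mathsf Ew=\pi,\qquad \frac{\partial\pi}{\partial p_1}\,\mathsf E[w(\xi_1-p_1)]=\pi(1-\pi).
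$$
Those for group 2 then follow by subtraction from the balance equation. Subject to $0\le w\le1$ and $\mathsf Ew=\pi$, the range of $\mathsf E[w(\xi_1-p_1)]$ is
$$
\big[-\min\{\pi p_1,(1-\pi)q_1\},\ \min\{\pi q_1,(1-\pi)p_1\}\big].
$$
Now (3.1) follows from Theorem 2.2(i).

Condition (3.1) can fail at moderate slopes. For $\pi=p_1$ it fails at every parameter value. Suppose instead that, near $(p_1,p_2,p_3)=(0.5,0.55,0.65)$, the new treatments are weighted by their improvements over the control, so that $\pi=(p_2-p_1)/(p_2+p_3-2p_1)$. At that point $\partial\pi/\partial p_1=-2.5$, while the lower limit in (3.1) is $-1.5$. No regular design is efficient there.

## 4. Conclusions

For regular subcritical IMU designs, the factor 2 of ZHCC can be removed for two treatments and for targets of product form. For general targets with $K\ge3$ it is optimal in the matrix order. Under chi-square loss, the largest saving that can be guaranteed is of order $1/K$.

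The obstruction is that a response cannot remove balls of another type. As a result, a response on one treatment can have a large effect on the allocation in only one direction (Lemma A.2). The lower bounds do not cover immigration that reacts to the urn composition or to $N_n$, nor critical or supercritical urns. The sharp constants are approached by steep targets.

The exact value of $\mathcal C(\theta)$ when all $d_k<K-2$ is not determined here. This includes binary responses with $K\ge4$, for which Corollary 2.2 determines $2-\mathcal C(\theta)$ within a factor of two.

## Appendix. Proofs

We prove Theorem 2.1 first and then Theorem 2.2. Theorems 2.3 and 2.4 are derived last from a structural lemma.

We use the following fact about M-matrices (Berman and Plemmons, 1994, Chapter 6).

**(M)** If a square matrix $L$ has nonpositive off-diagonal entries, and $Lx'>0$ or $xL>0$ for some vector $x>0$, then $L$ is invertible and $L^{-1}\ge0$ entrywise.

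Under Assumption 2.1 this applies to $I-H(t)$. The definitions then give
$$
yA(t)=0\iff y\text{ is a multiple of }a(t), \tag{A.1}
$$
$$
\big(e_k-D_k(x,t)\big)A(t)=e_k-v(t)-Y_k(x,t). \tag{A.2}
$$

Let $k_m$ and $x_m$ be the treatment and the response of subject $m$. Let $\nu_m$ be the number of immigration draws made for that subject. Write $\mathcal F_m$ for the history after the $m$-th response, and put $\mathcal G_m=\mathcal F_{m-1}\vee\sigma(\nu_m,k_m)$. Then
$$
Z_m-Z_{m-1}=\nu_ma(\hat\theta_{m-1})+\Delta_m,\qquad \Delta_m=D_{k_m}(x_m,\hat\theta_{m-1})-e_{k_m}. \tag{A.3}
$$

Theorem 2.1 needs one lemma, whose proof is postponed.

**Lemma A.1.** *For a design regular at $\theta$, we have $Z_n=o_P(\sqrt n)$. Moreover, almost surely, $\liminf_nN_{n,k}/n>0$ for all $k$, and $\sum_mm^{-1-\epsilon}\|Z_m\|<\infty$ for all $\epsilon>0$.*

**Proof of Theorem 2.1.** We eliminate the immigration term with a parameter-dependent fundamental matrix and sum by parts, a device familiar from stochastic approximation (Benveniste, Métivier and Priouret, 1990).

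Put $A_m=A(\hat\theta_m)$. Multiply (A.3) by $A_{m-1}$, use (A.1) and (A.2), and sum over $m$. This gives
$$
\begin{aligned}
N_n-nv+Z_nA_n={}&\sum_{m=1}^n\big(v(\hat\theta_{m-1})-v\big)+\sum_{m=1}^nY_{k_m}(x_m,\hat\theta_{m-1})\\
&+Z_0A_0+\sum_{m=1}^nZ_m(A_m-A_{m-1}).
\end{aligned} \tag{A.4}
$$

Fix a small $\epsilon>0$. By Lemma A.1, the law of the iterated logarithm and the exponential moments of the responses,
$$
\hat\theta_m-\theta=O(m^{-1/2+\epsilon}),\qquad \hat\theta_m-\hat\theta_{m-1}=O(m^{-1+\epsilon})\quad\text{a.s.}
$$
By (2.1) and Assumption 2.2, $H$ and $A$ are Lipschitz near $\theta$. So is $Y_k(x,\cdot)$, with a square-integrable constant. By Lemma A.1, the second line of (A.4) is therefore $O(n^{2\epsilon})$ a.s.

Since $\mathsf E_tY_k(\xi_k,t)=0$, equation (2.1) yields
$$
\mathsf E\,Y_k(\xi_k,t)=-(t_k-\theta_k)B_k+O(\|t-\theta\|^2),\qquad B_k=V_k^{-1}\mathsf E[(\xi_k-\theta_k)'Y_k].
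$$
Given $\mathcal G_m$, the difference $Y_{k_m}(x_m,\hat\theta_{m-1})-Y_{k_m}(x_m,\theta)$ has second moment $O(m^{-1+2\epsilon})$. After conditional centering, the sum of these differences is $O(n^{2\epsilon})$ a.s., by the martingale strong law.

Let $q_k(i)$ be the error in estimating $\theta_k$ from $i$ responses. A Taylor expansion of $v(\cdot)$ now turns (A.4) into
$$
\begin{aligned}
N_n-nv+Z_nA_n=\sum_k\Big[&\sum_{i\le N_{n,k}}Y_k(\xi_{i,k})+\sum_{m<n}q_k(N_{m,k})\dot v_k\\
&-\sum_{i<N_{n,k}}q_k(i)B_k\Big]+O(n^{2\epsilon})\quad\text{a.s.}
\end{aligned} \tag{A.5}
$$
The right side is $O(n^{1/2+\epsilon})$ a.s. By Lemma A.1, each interval $[n-n^{2/3},n]$ contains an index $m$ with $Z_m=O(n^{1/3+\epsilon})$. Applying (A.5) at that index shows that
$$
N_n-nv=O(n^{2/3})\quad\text{a.s.} \tag{A.6}
$$

We next replace $N_{m,k}$ by $mv_k$ in (A.5). In the first sum the error is $o_P(\sqrt n)$, by Kolmogorov's maximal inequality. In the third it is $O(n^{1/6+\epsilon})$ a.s. For the second, Bernstein's inequality and the Borel–Cantelli lemma give
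$$
q_k(i)-q_k(j)=O(i^{-2/3+\epsilon})\quad\text{a.s., uniformly for }|i-j|\le i^{2/3}\log i .
$$
Together with (A.6), this gives
$$
\sum_{m<n}q_k(N_{m,k})=\int_0^nq_k(\lfloor yv_k\rfloor)\,dy+o(\sqrt n)=\frac1{v_k}\sum_{i\le nv_k}q_k(i)+o(\sqrt n)\quad\text{a.s.}
$$
Changing the order of summation,
$$
\sum_{i\le nv_k}q_k(i)=\sum_{1\le i\le nv_k}(\xi_{i,k}-\theta_k)\log\frac{nv_k}{i}+O_P(\log n).
$$
Put $T_k=\psi_k-(\xi_k-\theta_k)B_k$, regarded as a function of $\xi_k$. As $Z_nA_n=o_P(\sqrt n)$, we obtain
$$
N_n-nv=\sum_k\sum_{1\le i\le nv_k}\Big[Y_k(\xi_{i,k})+T_k(\xi_{i,k})\log\frac{nv_k}i\Big]+o_P(\sqrt n).
$$
The summands are independent and centered, and their largest weight is $O(\log n)$, so Lindeberg's condition holds. Since $\int_0^1\log(1/y)\,dy=1$ and $\int_0^1\log^2(1/y)\,dy=2$, the limit is normal with covariance
$$
\Sigma=\sum_kv_k\big[\mathsf{Var}(Y_k+T_k)+\mathsf{Var}\,T_k\big].
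$$
Finally, $Y_k^\perp=Y_k-(\xi_k-\theta_k)B_k$ is uncorrelated with $\xi_k$, and hence with $\psi_k$ and $T_k$. We have $Y_k+T_k=\psi_k+Y_k^\perp$ and $\psi_k-Y_k=T_k-Y_k^\perp$. The bracket therefore equals $\mathsf{Var}\,\psi_k+\mathsf{Var}(\psi_k-Y_k)$, which proves (2.2). $\Box$

**Proof of Lemma A.1.** As in the appendix of ZHCC, we combine the negative drift of the urn with a tail bound for $\nu_m$.

Almost surely, $\hat\theta_{m,k}$ converges to $\theta_k$ if treatment $k$ is assigned infinitely often, and is eventually constant otherwise. Hence the path $(\hat\theta_m)$ lies in a random compact subset of $\Theta$. Eventually only treatments of the first kind are assigned. For these, (2.1) and the Cauchy–Schwarz inequality show that $\mathsf ED_k(\xi_k,t)-e_kH(t)\to0$ along $t=\hat\theta_m$. Thus $\mu_m=\mathsf E[\Delta_m\mathbf 1'\mid\mathcal G_m]$ satisfies $\limsup_m\mu_m<0$ a.s.

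Choose increasing compact sets $\Theta^{(M)}\subset\Theta$ whose interiors cover $\Theta$. Fix positive integers $M$ and $M'$. For $m\ge M$ let
$$
\Omega_m=\big\{\|Z_M\|\le M';\ \ \hat\theta_j\in\Theta^{(M)}\text{ for }j<m;\ \ \mu_j\le-1/M\text{ for }M<j\le m\big\}.
$$
These events decrease, and $\Omega_m\in\mathcal G_m$ for $m>M$. As $M$ and $M'$ vary, the events $\Omega_\infty=\bigcap_m\Omega_m$ cover a set of probability one. It is therefore enough to work on one of them.

Let $C$ be the constant of Assumption 2.1 for $\Theta^{(M)}$. The number of balls of a type decreases only when that type is drawn, and it is positive at that moment. So $Z_{j,k}\ge-C-1$ for $j\le m$ on $\Omega_m$, and
$$
S_m=\sum_k(Z_{m,k}+C+1)
$$
is a sum of nonnegative terms there. On the event that $\hat\theta_j\in\Theta^{(M)}$ for all $j<m$, we have for $i\ge1$
$$
\mathsf P(\nu_m\ge i\mid\mathcal F_{m-1})\le\frac{Z_{0,0}}{Z_{0,0}+\sum_kZ_{m-1,k}^+}\ \prod_{j=1}^{i-1}\frac{Z_{0,0}}{Z_{0,0}+(j/C-C-1)^+}.
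$$
The product decreases faster than geometrically in $i$. Hence $\mathsf E[\nu_m^2+S_{m-1}\nu_m\mid\mathcal F_{m-1}]$ is bounded on that event.

Expand $S_m^2$ by (A.3), and condition first on $\mathcal G_m$ and then on $\mathcal F_{m-1}$. For $m>M$ and a constant $C_1$,
$$
\mathsf E[S_m^21_{\Omega_m}\mid\mathcal F_{m-1}]\le S_{m-1}^21_{\Omega_{m-1}}-\frac2M\,\mathsf E[S_{m-1}1_{\Omega_m}\mid\mathcal F_{m-1}]+C_1. \tag{A.7}
$$
Taking expectations and summing gives $\sum_{m=M}^n\mathsf E[S_m1_{\Omega_\infty}]=O(n)$. Hence $\sum_{m\ge M}m^{-1-\epsilon}\mathsf E[S_m1_{\Omega_\infty}]<\infty$, which proves the last assertion.

The same bound provides a deterministic $m\in[n-n^{2/3},n]$ with $\mathsf E[S_m1_{\Omega_\infty}]=O(n^{1/3})$. Iterate (A.7) from $m$ to $n$ on $\{S_m\le n^{2/5}\}$. For every $\epsilon>0$,
$$
\mathsf P(\Omega_\infty,\,S_n>\epsilon\sqrt n)\le O(n^{1/3-2/5})+\frac{n^{4/5}+C_1n^{2/3}}{\epsilon^2n}\to0 .
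$$
Thus $Z_n=o_P(\sqrt n)$.

Finally, on $\Omega_\infty$ the martingale strong law gives
$$
0\le S_n\le KC\sum_{m\le n}\nu_m-n/M+o(n),
$$
so $\liminf_nn^{-1}\sum_{m\le n}\nu_m>0$. Since off-diagonal additions are nonnegative,
$$
(C+1)N_{m,k}\ge C^{-1}\sum_{j\le m}\nu_j-Z_{m,k}.
$$
By the summability already proved, there is an index $m\in[n/2,n]$ with $Z_m=o(n)$. As $N_{n,k}\ge N_{m,k}$, we conclude that $\liminf_nN_{n,k}/n>0$. $\Box$

**Proof of Theorem 2.2.** *Necessity.* Suppose that the feedback of a regular design splits. Put
$$
y^{(j)}=\sum_kv_k\mathsf E[w_{kj}(e_k-D_k)].
$$
By (A.2) and (2.3), $y^{(j)}A=0$. By (A.1), $y^{(j)}=\alpha_ja$ for some number $\alpha_j$. Since $w_{jj}=0$, the $j$-th entry of $y^{(j)}$ is $-\sum_{k\ne j}v_k\mathsf E[w_{kj}D_{kj}]\le0$. Hence every $\alpha_j\le0$. But $\sum_jy^{(j)}=v(I-H)$ is a positive multiple of $a$, a contradiction.

*Sufficiency.* Suppose that $Y$ does not split, and put $g_k=e_k-v-Y_k$. The admissible arrays $(w_{kj})$ form a convex, weakly compact subset of a product of $L^2$ spaces. The $K$-tuples of left sides of (2.3) therefore form a compact convex set, which does not contain zero. Separate it strictly from zero, and maximize the separating functional over $(w_{kj})$. This gives a $K\times K$ matrix $\Phi$ with
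$$
\sum_kv_k\,\mathsf E\max_{j\ne k}(g_k\Phi)_j<0 .
$$
Define
$$
c_k=\max\Big\{\max_{j\ne k}(g_k\Phi)_j,\ (g_k\Phi)_k-b\Big\},\qquad \kappa(\Phi,b)=-\sum_kv_k\mathsf Ec_k . \tag{A.8}
$$
By dominated convergence, $\kappa>0$ for a sufficiently large constant $b$.

The random vector $L_k=g_k\Phi-c_k\mathbf 1$ has $k$-th entry at most $b$, and its other entries are nonpositive. Let $L$ be the matrix with rows $\mathsf EL_k$. Since $\sum_kv_k\mathsf Eg_k=0$, we have $vL=\kappa\mathbf 1>0$. By (M), $L^{-1}$ exists and is nonnegative. Set
$$
a'=L^{-1}\mathbf 1'>0,\qquad D_k=e_k-L_k\operatorname{diag}(a). \tag{A.9}
$$
Then $D_k$ is square integrable, $D_{kj}\ge0$ for $j\ne k$, and $D_{kk}\ge1-ba_k$. Also $I-H=L\operatorname{diag}(a)$, so that
$$
H\mathbf 1'=0,\qquad v(I-H)=\kappa a .
$$

It remains to identify the feedback. Put $F=\Phi L^{-1}(I-\mathbf 1'v)$. Because $\mathbf 1L^{-1}=v/\kappa$,
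$$
(e_k-D_k)A=L_kL^{-1}(I-\mathbf 1'v)=g_kF .
$$
Taking expectations gives $e_k-v=(e_k-v)F$ for every $k$. So $F$ is the identity on $\mathcal T$, and $(e_k-D_k)A=g_k$. By (A.2), the feedback is $Y$.

To complete the design, use this fixed rule $D_k$, with $a(t)=v(t)(I-H(t))$, for $t$ in a small closed ball around $\theta$. Outside the ball use $D_k=0$ and $a(t)=v(t)$. By (2.1), both assumptions hold if the ball is small enough. This proves (i).

*The global construction.* In the setting of (ii), the quantity $\kappa$ in (A.8) is concave in $(\Phi,b)$. By (2.1), it is locally Lipschitz in $(\Phi,b,t)$. Every point of $\Theta$ thus has a neighborhood on which one constant pair $(\Phi,b)$ gives $\kappa>0$. Combine these pairs with a smooth partition of unity. By concavity, the resulting smooth functions $\Phi(t)$ and $b(t)$ give $\kappa>0$ everywhere.

Now apply (A.9) at every $t$. The matrices $L(t)$ and $L(t)^{-1}$ are locally Lipschitz. Locally in $t$, both $D_k(x,t)$ and its Lipschitz constant in $t$ are $O(1+\|x\|)$. Hence the design is regular at every point, and it has the required feedback. $\Box$

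The lower bounds rest on the next lemma. The decomposition (A.10) and the multiplicative triangle inequality in its proof are classical for Green matrices; see Dellacherie, Martínez and San Martín (2014).

**Lemma A.2.** *For every design regular at $\theta$ there are numbers $r_{kj}\in[0,1]$ with*
$$
r_{kk}=0,\qquad r_{ij}\le r_{ik}+r_{kj},
$$
*for which the following holds. Put $\bar r_k=\sum_jv_jr_{kj}$ and $h_k=\big(v_j(r_{kj}-\bar r_k)\big)_j$. Then $h_k\ne0$, and*
$$
Y_k=\eta_kh_k+U_k,\qquad \mathsf E\|U_k\|_1\le4/v_k,
$$
*where $\eta_k$ is a real random variable and $\|\cdot\|_1$ is the $\ell^1$ norm.*

**Proof.** Let $L=I-H$ and $G=L^{-1}\ge0$, and fix $k$. Delete row and column $k$ of $L$, invert the remaining matrix, and restore that row and column as zeros. Call the result $\Gamma$. The remaining matrix has positive row sums, so $\Gamma$ exists and is nonnegative by (M).

Put $\rho_k=e_k+e_kH\Gamma$. Then $\rho_k\ge0$ and $\rho_{kk}=1$. Checking row by row gives $L\Gamma=I-e_k'\rho_k$, and hence
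$$
G=\Gamma+(Ge_k')\rho_k. \tag{A.10}
$$
Row $k$ of (A.10) reads $e_kG=G_{kk}\rho_k$. So $G_{kk}>0$ and $\rho_{kj}=G_{kj}/G_{kk}$. This holds for every $k$, and therefore $\Gamma\ge0$ in (A.10) gives $\rho_{ij}\ge\rho_{ik}\rho_{kj}$. Since $vL>0$, we also have
$$
0\le vL\Gamma=v-v_k\rho_k .
$$

Define $r_{kj}=1-v_k\rho_{kj}/v_j$. Then $r_{kj}\in[0,1]$, $r_{kk}=0$, and $1-r_{ij}\ge(1-r_{ik})(1-r_{kj})$. The last inequality implies the triangle inequality. A direct calculation gives $\rho_k(I-\mathbf 1'v)=-h_k/v_k$. The left side equals $e_kA/G_{kk}$, which is nonzero by (A.1).

Let $W=D_k\Gamma$. Only the off-diagonal entries of $D_k$ enter $W$, so $W\ge0$. Also $\mathsf EW=\rho_k-e_k$, and so $\mathsf E\|W\|_1\le1/v_k$. Substituting (A.10) into $Y_k=(D_k-e_kH)G(I-\mathbf 1'v)$ gives the required decomposition, with $U_k=(W-\mathsf EW)(I-\mathbf 1'v)$. Multiplication by $I-\mathbf 1'v$ at most doubles the $\ell^1$ norm, which gives the bound. $\Box$

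We record two tools for building hard targets. First, let $v^0$ be a positive probability vector, and let $J_k$ be $d_k\times K$ matrices with $J_k\mathbf 1'=0$. The real analytic target
$$
v_j(t)\ \propto\ v_j^0\exp\Big\{\sum_k(t_k-\theta_k)J_ke_j'/v_j^0\Big\}
$$
has $v(\theta)=v^0$ and $\dot v_k=J_k$. So we may prescribe $v$, and may take each $\psi_k$ to be any $\mathcal T$-valued linear function of $\xi_k-\theta_k$. We write $\zeta_{k,1},\ldots,\zeta_{k,d_k}$ for the coordinates of $(\xi_k-\theta_k)V_k^{-1/2}$. They are uncorrelated and have variance one.

Second, fix $v$ and a linear function $\varphi_k$ of $\xi_k-\theta_k$, and let $\psi_k=\lambda\varphi_k$. Let $Q$ range over a bounded set of linear maps into a fixed Euclidean space, subject to $h_kQ=0$. Then, as $\lambda\to\infty$,
$$
\mathsf E\|(\psi_k-Y_k)Q\|^2\ge\lambda^2\,\mathsf E\|\varphi_kQ\|^2-o(\lambda^2), \tag{A.11}
$$
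uniformly over the designs and over $Q$. Indeed, $Y_kQ=U_kQ$. On the event $\{\|\varphi_k\|\le\sqrt\lambda\}$, the square on the left is at least $\lambda^2\|\varphi_kQ\|^2-C\lambda^{3/2}\|U_k\|_1$, where $C$ does not depend on the design. Take expectations over this event. Then use Lemma A.2 and $\mathsf E[\|\varphi_k\|^2;\|\varphi_k\|>\sqrt\lambda]\to0$.

**Proof of Theorem 2.3.** Take $v=v^0$ and
$$
\psi_1=\lambda\zeta_{1,1}(e_2-e_3),\qquad \psi_k=\zeta_{k,1}(e_k-v)\quad(k\ge2).
$$
The vectors $e_k-v$ with $k\ge2$ span $\mathcal T$, so $\Sigma_*$ has rank $K-1$.

Consider any regular design. Since $r_{12},r_{13}\ge0$, there is $\alpha\in[0,1]$ with $\alpha r_{12}=(1-\alpha)r_{13}$. Put
$$
c=\alpha\Big(\frac{e_2}{v_2}-\frac{e_1}{v_1}\Big)-(1-\alpha)\Big(\frac{e_3}{v_3}-\frac{e_1}{v_1}\Big).
$$
This vector is bounded independently of the design and of $\lambda$. It satisfies
$$
h_1c'=\alpha r_{12}-(1-\alpha)r_{13}=0,\qquad \gamma:=(e_2-e_3)c'=\frac\alpha{v_2}+\frac{1-\alpha}{v_3}\ge1 .
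$$
Hence $c\Sigma_*c'=v_1\gamma^2\lambda^2+O(1)$. By (2.2) and (A.11) with $Q=c'$,
$$
c(\Sigma-\Sigma_*)c'\ge v_1\gamma^2\lambda^2-o(\lambda^2).
$$
Both error terms are uniform over the designs. A sufficiently large $\lambda$ gives the theorem. $\Box$

**Proof of Theorem 2.4.** By (2.2),
$$
R=R_*+\sum_kv_k\mathsf E\|\psi_k-Y_k\|_v^2,\qquad R_*=\sum_kv_k\mathsf E\|\psi_k\|_v^2 . \tag{A.12}
$$
We write $\langle\cdot,\cdot\rangle_v$ for the inner product of $\|\cdot\|_v$.

*Part (i).* For $y\in\mathcal T$ we have $\langle y,e_i-v\rangle_v=y_i/v_i$, and $\|e_i-v\|_v^2=(1-v_i)/v_i$. So the orthogonal projection of $\psi_k$ on the line through $e_i-v$ is
$$
Y_k^{(i)}=\frac{\psi_{ki}}{1-v_i}(e_i-v).
$$
By Corollary 2.1 and Theorem 2.2(ii), for each $i$ one design is regular everywhere and has feedback $Y^{(i)}$. By (A.12), its risk is
$$
R=2R_*-\gamma_i,\qquad \gamma_i=\frac{(\Sigma_*)_{ii}}{v_i(1-v_i)}.
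$$
Now $\sum_i(1-v_i)\gamma_i=R_*$ and $\sum_i(1-v_i)=K-1$. Hence $\max_i\gamma_i\ge R_*/(K-1)$, which is (2.4).

The relatively closed sets $F_i=\{t:\gamma_i(t)\ge R_*(t)/(K-1)\}$ cover $\Theta$. At each $t$, use the rates and the adding rule of the first design $i$ with $t\in F_i$. The combined design satisfies Assumption 2.1. Outside the closed, nowhere dense set $\bigcup_i\partial F_i$, the index is locally constant, so the design is regular and satisfies (2.4) there.

If the target is analytic, so is each function $\gamma_i-R_*/(K-1)$ on the connected set $\Theta$. Such a function either vanishes identically or has a zero set of measure zero. In both cases the boundary of $F_i$ in $\Theta$ has measure zero.

*Part (iii).* Suppose that $d_1\ge K-1$, and fix any $v$. Let $y_1,\ldots,y_{K-1}$ be an orthonormal basis of $(\mathcal T,\|\cdot\|_v)$. Take
$$
\psi_1=\lambda v_1^{-1/2}\sum_{i=1}^{K-1}\zeta_{1,i}y_i,\qquad\psi_k=0\quad(k\ge2).
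$$
Then $R_*=(K-1)\lambda^2$. Apply (A.11) with $Q$ the orthogonal projection on the complement of $h_1$. Every regular design has $R-R_*\ge(K-2)\lambda^2-o(\lambda^2)$. Let $\lambda\to\infty$ and combine with part (i).

*Part (ii).* Put $l=K-s\ge2$, and label the treatments so that $d_1+\cdots+d_s\ge l-1$. Call treatments $1,\ldots,s$ *heavy* and the other $l$ treatments *light*. For $0<\delta<1/(2l)$, give each light treatment the share $\delta$ and each heavy treatment the share $\beta=(1-l\delta)/s\ge1/(2s)$.

Let $y_1,\ldots,y_{l-1}$ be a $\|\cdot\|_v$-orthonormal basis of the vectors in $\mathcal T$ that are supported on the light treatments. Assign to each index $p\le l-1$ a different variable $\zeta_{k(p),i(p)}$, with $k(p)$ heavy. Set
$$
\psi_k=\lambda v_k^{-1/2}\sum_{p:\,k(p)=k}\zeta_{k,i(p)}\,y_p .
$$
Then $R_*=(l-1)\lambda^2$. For a regular design put
$$
\sigma_k^2=\|h_k\|_v^2=\sum_jv_j(r_{kj}-\bar r_k)^2>0 .
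$$
Apply (A.11) to each heavy $k$, with $Q$ the orthogonal projection on the complement of $h_k$. For fixed $\delta$,
$$
R-R_*\ge\lambda^2(l-1-\tau)-o(\lambda^2),\qquad \tau=\sum_{p=1}^{l-1}\frac{\langle y_p,h_{k(p)}\rangle_v^2}{\sigma_{k(p)}^2}. \tag{A.13}
$$

We bound $\tau$ by showing that all heavy treatments act on the light ones in nearly the same direction. For heavy $k$ define the nonnegative vector
$$
z_k=\frac{\sqrt\delta}{\sigma_k}\,(r_{kj})_{j\text{ light}}\in\mathbb R^l .
$$
Let $\tilde y_p\in\mathbb R^l$ be the light part of $y_p/\sqrt\delta$. The $\tilde y_p$ form a Euclidean orthonormal basis of the vectors with zero sum. Since the entries of $y_p$ sum to zero,
$$
\tau=\sum_p\big(\tilde y_pz_{k(p)}'\big)^2 .
$$

Let $k$ and $i$ be heavy. The terms $j=k$ and $j=i$ in $\sigma_k^2$, together with $r_{kk}=0$, show that
$$
\bar r_k\le\sigma_k/\sqrt\beta,\qquad r_{ki}\le2\sigma_k/\sqrt\beta .
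$$
The light terms in $\sigma_k^2$ then give $\|z_k\|\le1+\sqrt{l\delta/\beta}$ in the Euclidean norm.

Now let $i$ be a heavy treatment with the smallest $\sigma_i$. By the triangle inequality of Lemma A.2, for every heavy $k$ and every $j$,
$$
|r_{kj}-r_{ij}|\le\max\{r_{ki},r_{ik}\}\le2\sigma_k/\sqrt\beta .
$$
Therefore
$$
z_k=\frac{\sigma_i}{\sigma_k}z_i+O(\sqrt\delta),\qquad 0<\frac{\sigma_i}{\sigma_k}\le1,
$$
where the implied constant depends only on $K$. It follows that
$$
\tau\le\sum_p(\tilde y_pz_i')^2+O(\sqrt\delta)=\|z_i\|^2-\frac1l\Big(\sum_jz_{ij}\Big)^2+O(\sqrt\delta).
$$
Since $z_i\ge0$, we have $(\sum_jz_{ij})^2\ge\|z_i\|^2$. Thus $\tau\le1-1/l+O(\sqrt\delta)$.

Inserting this in (A.13), every regular design satisfies
$$
\frac R{R_*}\ge2-\frac1l-O(\sqrt\delta)-o(1),
$$
where $o(1)$ tends to zero as $\lambda\to\infty$ for fixed $\delta$, uniformly over the designs. Let first $\lambda\to\infty$ and then $\delta\to0$. $\Box$
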